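# Universal Long-Time Laws for On-Line AdaTron Learning with Restricted Training Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the late stage of on-line AdaTron learning in a perceptron that recycles $p=\alpha N$ examples. The inputs are uniform on the sphere, labelled by a noiseless teacher and sampled with replacement. The initial student is independent of the data, has non-negative overlap with the teacher, and is not parallel to it. The results hold for every $\alpha>0$ and every limit point of the dynamics as $N\to\infty$, with time $t$ counted in epochs.

For learning rates $0<\eta<2$, the final field distribution has no $\delta$-peak on the decision boundary, and the loss decays at the exact rate $1-(1-\eta)_+^2$, as if the examples were orthogonal. For $1\le\eta<2$, the field distribution near the boundary converges to an explicit self-similar solution of a closed one-time diffusion equation. In this range the training error is asymptotic to a constant times $e^{-(3/4-1/(2\eta))t}$, and a fraction $\epsilon^{3/2-1/\eta+o(1)}$ of the examples ends within $\epsilon$ of the boundary.

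**Contents.** 1 Introduction · 2 Definitions and Summary of Results · 3 Properties of the Microscopic Process · 4 Evaporation of the Ridge · 5 The Dilute Regime · 6 Exact Solution for $1\le\eta<2$ · 7 Discussion

## 1 Introduction

When a perceptron with $N$ inputs is trained on $p=\alpha N$ examples, its weights become correlated with the examples and the fields cease to be Gaussian. Coolen and Saad [1, 2] described this regime by a diffusion equation for the field distribution, closed by dynamical replica theory. For Hebbian learning they could test it against an exact solution [3]. For error-correcting rules they had only simulations.

Heimel and Coolen [4] later derived exact equations with two time arguments. Equations of this type have since been proved on bounded time intervals [5, 6, 7]. The closest result is that of Fan and Wang [7], who treat single-example updates for smooth rules and leave the long-time behaviour open. The stationary analysis in [4] needs weight decay or a norm constraint, and gives no results for the AdaTron rule.

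The AdaTron rule is stochastic gradient descent on the squared hinge loss. It is also the relaxation method for linear inequalities [8] run in random order, often called the randomized Kaczmarz method. Leventhal and Lewis [9] bounded its rate of convergence by a condition number of the data.

Earlier work suggests that such processes end with a finite fraction of the examples on the decision boundary. This is observed for gradient descent, where these examples determine the relaxation time [10], and has been reported for large mini-batches [11]. For on-line AdaTron learning with $\eta\le1$, Coolen and Saad [2] describe a narrowing ridge that holds about half of the examples. For $\eta>1$ they describe a jump in the field density. They also note that their simplest approximation works far better than expected.

In this paper we determine what happens to the ridge, for spherical inputs. For every $\alpha$ and every $0<\eta<2$ it evaporates. The examples still being corrected then become so few that they are nearly orthogonal, and the conditioning of the data drops out of the asymptotic rate. For $1\le\eta<2$ we solve the evaporation exactly. It is governed by the two terms that the equation of [2] shares with all three of its approximations.

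Section 2 states the results, and Section 3 collects estimates at finite times. Section 4 proves that the ridge evaporates, and Section 5 derives the rate of convergence. Section 6 finds the exponents and the scaling function. We end with the limitations of the results.

## 2 Definitions and Summary of Results

### 2.1 The Learning Process

The inputs $\xi^1,\dots,\xi^p$, with $p=\lfloor\alpha N\rfloor$, are independent and uniform on the sphere $|\xi|^2=N$. (The inputs in [2] are binary.) The teacher is a unit vector $B$, with fields $y_\mu=B\cdot\xi^\mu$. The student $J$ starts from a deterministic vector with $J^2=Q_0$ and $B\cdot J=R_0$. Throughout,
$$\alpha>0,\qquad 0<\eta<2,\qquad 0\le R_0<\sqrt{Q_0}.$$

Each example, or pattern, is presented at the times of its own rate-one Poisson process. This is sampling with replacement. One unit of our time is one epoch, which equals $\alpha$ time units of [2].

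Put $w=\sqrt N J$, $a_\mu={\rm sgn}(y_\mu)\xi^\mu/\sqrt N$ and $u_\pm=\max(\pm u,0)$. A presentation of pattern $\mu$ makes the AdaTron update
$$w\to w+\eta\,(a_\mu\cdot w)_-\,a_\mu . \tag{1}$$

Let $A$ be the matrix with rows $a_\mu$, and let $K=AA^T-I$, which has zero diagonal. The *stabilities* are $x=Aw$; they are the student fields multiplied by the labels. The *violations* are $r=x_-$. Let $\Lambda_\mu(t)$ be the sum of the corrections $\eta r_\mu$ made for pattern $\mu$ up to time $t$. Then
$$w(t)=w(0)+A^T\Lambda(t),\qquad x(t)=x(0)+\Lambda(t)+K\Lambda(t).$$

A *macroscopic limit* is a family of deterministic laws $(P_t)_{0\le t\le\infty}$ with the following property. Along some sequence $N\to\infty$, for every $t$, the empirical law of $x(t)$ tends weakly to $P_t$ and
$$\eta^2|r(t)|^2/N\to\sigma_t^2:=\alpha\eta^2\int x_-^2\,dP_t(x),$$
both in probability. Up to a constant factor, $\sigma_t^2$ is the loss.

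### 2.2 The Long-Time Laws

**Theorem 1.** *Let $0<\eta<2$ and $\omega=1-(1-\eta)_+^2$.*

(i) *Every sequence $N\to\infty$ has a subsequence with a macroscopic limit.*

(ii) *Every macroscopic limit has $P_\infty(\{0\})=0$.*

(iii) *Every macroscopic limit has $\sigma_t^2=e^{-\omega t+o(t)}$ as $t\to\infty$.*

(iv) *For each $\epsilon>0$ there is $C_\epsilon$ such that, for all large $N$, with probability at least $1-\epsilon$,*
$$|r(t)|^2/N\le C_\epsilon e^{-(\omega-\epsilon)t}\quad\text{for all }t\ge0 .$$

For $1\le\eta<2$ define
$$\theta=\frac32-\frac1\eta,\qquad \gamma=\frac\theta2,\qquad b=\eta-1,\qquad \mathcal J_a(v)=\int_0^\infty z^{a-1}e^{-vz-z^2/2}\,dz,$$
$$f(u)=\begin{cases}\mathcal J_{3-\theta}(-u),&u\le0,\\[1mm] (1-\theta)\mathcal J_{1-\theta}(u)+\dfrac{2b}{1-b^2}\big[\mathcal J_{1-\theta}(u)-\mathcal J_{1-\theta}(u/b)\big],&u\ge0.\end{cases} \tag{2}$$
The last term is omitted when $b=0$.

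**Theorem 2.** *Let $1\le\eta<2$. For every macroscopic limit there are $C_1,C_2\in(0,\infty)$ such that, as $t\to\infty$, $\sigma_t^2\sim C_1e^{-t}$ and*
$$P_t\big((-\infty,u\sigma_t]\big)\sim C_2\,e^{-\gamma t}\int_{-\infty}^u f(v)\,dv\qquad\text{for every real }u. \tag{3}$$
*In particular the training error is asymptotic to a positive constant times $e^{-\gamma t}$. Moreover,*
$$P_\infty([0,\epsilon])=\epsilon^{\theta+o(1)}\qquad(\epsilon\to0). \tag{4}$$

At $\eta=1$ the training error therefore decays as $e^{-t/4}$, and the final weight within $\epsilon$ of the boundary is $\epsilon^{1/2+o(1)}$. At $\eta=3/2$, a value simulated in [2], the two exponents are $5/12$ and $5/6$.

With $\sigma_t^2=C_1e^{-t}$, the density $e^{-\gamma t}\sigma_t^{-1}f(x/\sigma_t)$ solves
$$\partial_tP(x)=\int dx'\,P(x')\big[\delta(x-x'-\eta x'_-)-\delta(x-x')\big]+\tfrac12\sigma_t^2\,\partial_x^2P(x). \tag{5}$$
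This is the on-line equation of [2] in our variables, with its drift terms deleted.

*Conventions.* Positive constants $c,C$ may depend on $\alpha,\eta,Q_0,R_0$, but not on $N$ or on time. Times are held fixed as $N\to\infty$. "W.h.p." means with probability tending to one. Random error terms are understood in probability, and bounds on probabilities hold up to terms that vanish with $N$. The patterns are exchangeable, so the probability that pattern 1 has a property equals the expected fraction of patterns that have it.

## 3 Properties of the Microscopic Process

### 3.1 Geometry of the Training Set

**Lemma 1.** *W.h.p. $\|A\|\le C$, and $|A^T\lambda|\ge c|\lambda|$ for all $\lambda$ with non-negative entries. W.h.p. also, for all $k\le p$ and all index sets with $|S|,|S'|\le k$,*
$$\|K_{SS'}\|\le C\sqrt{(k/p)\log(ep/k)}. \tag{6}$$

*Proof.* The norm bound and the restricted isometry property (6) are standard for independent spherical vectors [12, Theorems 5.39 and 5.65]. The signs of the rows do not affect them.

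Let $\lambda\ge0$ with $|\lambda|=1$. Let $S$ be the set of $\mu$ with $|y_\mu|\le\epsilon$ or $\lambda_\mu\ge(\epsilon N)^{-1/2}$. Then $|S|\le C\epsilon N$, so for small fixed $\epsilon$, (6) gives $|A^T\lambda|\ge\frac12|\lambda_S|-C|\lambda_{S^c}|$. Since $a_\mu\cdot B=|y_\mu|/\sqrt N$, we also have $|\lambda_{S^c}|^2\le\epsilon^{-3/2}B\cdot A^T\lambda$. Together these bound $|A^T\lambda|$ from below. ∎

The next deductions follow the classical pattern of [8, 9]. Let $d$ be the distance from $w$ to the cone $\{Aw\ge0\}$, and let $w^*$ be the nearest point. Then $w^*-w=A^T\lambda$ with $\lambda\ge0$ and $\lambda\cdot Aw^*=0$. Hence $d^2=-\lambda\cdot x\le|\lambda||r|\le Cd|r|$, and so $c|r|\le d\le C|r|$.

An update (1) lowers the squared distance to every point of the cone by at least $\eta(2-\eta)r_\mu^2$. Thus $|w|$ and $d$ never increase, and all states reachable after time $t$ lie within $2d(t)$ of $w(t)$. On the event of Lemma 1, $\Lambda(t)$ therefore converges, $w(\infty)$ lies in the cone almost surely, and
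$$|w(t')-w(t)|+|x(t')-x(t)|+|\Lambda(t')-\Lambda(t)|+|r(t')|\le C|r(t)|\qquad(t\le t'\le\infty). \tag{7}$$

### 3.2 The Sampling Noise

The maps (1) are non-expansive. Deleting pattern $\mu$ therefore changes $w(t)$ by at most $\Lambda_\mu(t)$. Call the resulting trajectory $w^{\setminus\mu}$; it is independent of $\xi^\mu$. After $\mathsf n_\mu$ presentations of $\mu$,
$$\Lambda_\mu\le3^{\mathsf n_\mu}\max|a_\mu\cdot w^{\setminus\mu}|,$$
where the maximum is over those presentations. So on a bounded time interval all moments of $\Lambda_\mu(t)$ and $x_\mu(t)$ are bounded in $N$. Since $\max_\mu\mathsf n_\mu=o(\log N)$, also $\max_{\mu,t}(\Lambda_\mu+|x_\mu|)\le N^{o(1)}$ w.h.p.

We shall often use the following consequence of Doob's inequality. If the $Z_\nu(s)$ are predictable and w.h.p. bounded by $N^{1/4}$, then, uniformly on bounded intervals,
$$\sum_{\text{presentations }(\nu,s)}Z_\nu(s)=\int\sum_\nu Z_\nu(s)\,ds+o(N). \tag{8}$$

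**Lemma 2.** *There is a constant $\tau\in(0,1]$ such that the following hold w.h.p. for fixed $t,s$.*

(i) *$ce^{-Cs}|r(t)|\le|r(t+s)|\le Ce^{-cs}|r(t)|$, and $|r(0)|^2\ge cN$.*

(ii) *If $t\ge1$, then $|w(t)|\ge c\sqrt N$ and the angle between $w(t)$ and $B$ lies in $[c,\pi/2]$.*

(iii) *Let $V$ be a subspace of bounded dimension, determined by the inputs, the presentations up to time $t$, and independent randomness. Then ${\rm dist}(w(t'),V)\ge c|r(t)|$ for all $t'\in[t+\tau/2,t+\tau]$.*

*Proof.* Write $w(t')-w(t)=\eta\int_t^{t'}A^Tr\,ds+M(t')$, where $M$ is a martingale. For a unit vector $u$ known at time $t$, the bracket of $u\cdot M$ is $\eta^2\int\sum_\nu r_\nu^2(a_\nu\cdot u)^2ds\le N^{o(1)}$. Likewise the bracket of $\int M\cdot dM$ is at most $N^{1+o(1)}$. With (8) we get
$$u\cdot M(t')=o(\sqrt N),\qquad |M(t')|^2=\eta^2\int_t^{t'}|r|^2ds+o(N).$$
In particular,
$$|w(t')-w(t)|\le C\sqrt{t'-t}\,|r(t)|+o(\sqrt N)\qquad(t'-t\le1). \tag{9}$$

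(i) We have $|r(0)|^2\ge cN$ because $J(0)$ is not parallel to $B$. For small $\tau$, (9) gives $|r(t')|\ge\frac12|r(t)|$ on $[t,t+\tau]$, and iteration gives the lower bound. By (8) and Section 3.1, $d(t+1)^2\le d(t)^2-c\,d(t+1)^2+o(N)$. This gives the upper bound.

(ii) The overlap $B\cdot w$ is non-decreasing, with drift $\eta\sum_\mu r_\mu|y_\mu|/\sqrt N$. By (9) the drift is at least $c\sqrt N$ for a short initial time. Hence $B\cdot w(t)\ge c\sqrt N$ for $t\ge1$.

By rotational invariance we may take $B$ uniform on $\{|B|=1,\ B\cdot J(0)=R_0\}$. Given the inputs and the presentation times, $w(t)$ is one of $2^p$ vectors, one for each labelling. Each lies within angle $\epsilon$ of $B$ with probability at most $(C\epsilon)^{N-2}$. Take $\epsilon$ small and use a union bound.

(iii) The distance to $V+\mathbb Rw(t)$ is at least $|M(t')|-C\tau|r(t)|-o(\sqrt N)$. This exceeds $(c\sqrt\tau-C\tau)|r(t)|$, which suffices for small $\tau$. ∎

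### 3.3 The Single-Pattern Representation

We need the single-pattern equation of [4, 7] for our non-smooth rule, with its response kernel expressed as a trace. We obtain it by the cavity method.

Number the presentations in a bounded time interval by $k=1,\dots,n$, and let $\nu_k$ be the pattern presented.

**Lemma 3.** *W.h.p. the following holds for all real $j_k$ and $\varepsilon_k$. Let $w$ and $w'$ start at the same point. At step $k$ let them move along $a_{\nu_k}$ by $\eta(a_{\nu_k}\cdot w+j_k)_-$ and $\eta(a_{\nu_k}\cdot w'+j_k)_-+\varepsilon_k$ respectively. Let $\Delta_k$ be the second move minus the first, and let $z_k=a_{\nu_k}\cdot(w'-w)$ before the step. Then, in Euclidean norms,*
$$\max|w'-w|+|\Delta|+|z|\le(\log N)^C|\varepsilon| .$$

*Proof.* We have $\Delta_k=q_k+\varepsilon_k$, where $q_k=-\eta\vartheta_kz_k$ with $0\le\vartheta_k\le1$. Thus $q_kz_k\le-q_k^2/\eta$. The increments $2\Delta_kz_k+\Delta_k^2$ of $|w'-w|^2$ have a non-negative sum, so
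$$(2/\eta-1)|q|^2\le2|\varepsilon||z|+2|\varepsilon||q|+|\varepsilon|^2 .$$

The vector $z$ is obtained from $\Delta$ by applying the strictly lower triangular part of the Gram matrix $(a_{\nu_k}\cdot a_{\nu_l})$. The Gram matrix has norm at most $\|A\|^2\max\mathsf n_\mu\le C\log N$. Triangular truncation increases the norm by a factor of at most $C\log n$ [13], a fact used for Kaczmarz methods in [14]. Hence $|z|\le C(\log N)^2(|q|+|\varepsilon|)$, and the lemma follows. ∎

Write $\xi^1=\sqrt N\,G/|G|$ with $G$ standard Gaussian. Let $T_1<T_2<\cdots$ be the presentation times of pattern 1.

Give each presentation an independent offset $j_k$, uniform on $[0,N^{-1/4}]$. Let $\tilde w$ follow the rule with these offsets, and let $w^c$ do the same with pattern 1 deleted. Let $\Pi(t,s)$ be the time-ordered product, over the steps of $w^c$ in $(s,t]$, of the contractions
$$I-\eta\,\mathbf 1\{a_{\nu_k}\cdot w^c+j_k<0\}\,a_{\nu_k}a_{\nu_k}^T .$$
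Both $w^c$ and $\Pi$ are independent of $G$ and of the $T_i$. Define
$$\phi(t)={\rm sgn}(G\cdot B)\frac{G\cdot w^c(t)}{\sqrt N},\qquad \chi(t,s)=\frac{{\rm tr}\,\Pi(t,s)}N,\qquad \lambda_i=\eta\Big[\phi(T_i)+\sum_{l<i}\chi(T_i,T_l)\lambda_l\Big]_- .$$

**Lemma 4.** *On bounded time intervals $\max|w^c-w|=o(\sqrt N)$, and the correction made at $T_i$ is $\lambda_i+o(1)$. At any fixed time, and just before each $T_i$,*
$$x_1(t)=\phi(t)+\sum_{T_i\le t}\chi(t,T_i)\lambda_i+o(1). \tag{10}$$

*Proof.* Lemma 3 compares $w$ and $\tilde w$ with $|\varepsilon|\le CN^{1/4}$. All differences therefore have norm at most $N^{1/4+o(1)}$. By exchangeability, those belonging to pattern 1 are $o(1)$. The bounds on $\Lambda_\mu$ in Section 3.2 hold also with offsets, so $|\tilde w-w^c|\le\tilde\Lambda_1=O(1)$.

Define $\bar w(t)=w^c(t)+\sum_{T_i\le t}\bar\lambda_i\Pi(t,T_i)a_1$, where $\bar\lambda_i$ is the correction that the rule with offsets assigns to $\bar w(T_i-)$. The $\bar\lambda_i$ are $O(1)$. By independence, w.h.p.
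$$|a_{\nu_k}\cdot(\bar w-w^c)|\le N^{-1/2}\log N\quad\text{whenever }\nu_k\ne1 .$$

The rule is linear away from its kink. So $\bar w$ obeys it exactly, except at steps with $|a_{\nu_k}\cdot w^c+j_k|\le N^{-1/2}\log N$. Because of the offsets there are at most $N^{3/4+o(1)}$ such steps, each with error at most $2N^{-1/2}\log N$. Lemma 3 gives $\max|\tilde w-\bar w|\le N^{-1/8+o(1)}$.

Finally $a_1^T\Pi a_1={\rm tr}\,\Pi/N+o(1)$ for any contraction $\Pi$ independent of $\xi^1$. Induction on $i$ gives (10). ∎

*Proof of Theorem 1(i).* Let $F$ be bounded with two bounded derivatives, and consider $p^{-1}\sum_\mu F(a_\mu\cdot\tilde w(t))$. Deleting pattern 1 changes this by
$$p^{-1}q\cdot(\tilde w-w^c)+O(1/N),\qquad q=\sum_{\nu\ne1}F'(a_\nu\cdot w^c)a_\nu .$$
Here $|q|\le C\sqrt N$ and $q$ is independent of $\xi^1$. So $q\cdot(\bar w-w^c)=O(1)$, and the change is $o(N^{-1/2})$. It is also at most $CN^{-1/2}(1+\|A\|\tilde\Lambda_1)$, so its second moment is $o(1/N)$. By the Efron–Stein inequality the variance of the average tends to zero. The same concentration holds for $w$, since $|w-\tilde w|=o(\sqrt N)$.

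Choose a subsequence along which the law of $x_1(t)$ converges for all rational $t$. Convergence extends to all finite $t$ by (9), and to $t=\infty$ by (7) and Lemma 2(i). The moment bounds give convergence of $|r(t)|^2/N$. ∎

From now on we work along a sequence with a macroscopic limit. By Lemma 2, $0<\sigma_{t+s}\le Ce^{-cs}\sigma_t$. By (7), for $t\le t'\le\infty$,
$$\Pr\big(|x_1(t')-x_1(t)|+\Lambda_1(\infty)-\Lambda_1(t)>z\sigma_t\big)\le Cz^{-2}. \tag{11}$$
For finite $t'$ the same bound holds for $|\phi(t')-\phi(t)|$.

## 4 Evaporation of the Ridge

A pattern leaves the ridge if it receives a correction that later proves too large. The other patterns may undo this correction, and $\chi$ measures how much of it survives. We show that a fixed part survives at many late times.

### 4.1 The Response Kernel

Extend $\chi$ to a symmetric function. Clearly $|\chi|\le1$ and $\chi(t,t)=1$.

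**Lemma 5.** *The kernel $\chi$ is positive semi-definite. Given disjoint intervals of length $L$ in $[0,t']$, w.h.p. the squared oscillations of $\chi(t',\cdot)$ on them sum to at most $CL$.*

*Proof.* For times $s_1<\dots<s_n$ and real numbers $u_i$, put $S_k=\sum_{i\le k}u_i\Pi(s_k,s_i)$. Then $S_k=\Pi(s_k,s_{k-1})S_{k-1}+u_kI$. In Frobenius norm,
$$\|S_k\|_F^2\le\|S_{k-1}\|_F^2+N\Big[2u_k\sum_{i<k}u_i\chi(s_k,s_i)+u_k^2\Big].$$
Summing over $k$ proves the first claim.

As $s$ decreases through a non-trivial step, $\Pi=\Pi(t',s)$ is replaced by $\Pi(I-\eta aa^T)$. This lowers $\|\Pi\|_F^2$ by $\eta(2-\eta)|\Pi a|^2$, and changes the trace by at most $\eta|\Pi a|$. The squared jumps of the trace therefore sum to at most $CN$. Each interval contains at most $2pL$ steps w.h.p., so Cauchy–Schwarz proves the second claim. ∎

### 4.2 Absence of a $\delta$-Peak

*Proof of Theorem 1(ii).* Suppose that $P_\infty(\{0\})=m>0$.

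*Step 1: late times with positive response.* Take $L\ge1$, then $n$ large, then $t_0$ large, and put $t_j=t_0+jL$ for $1\le j\le n$. The event $\mathcal R=\{x_1(\infty)\le\min_j\sigma_{t_j}\}$ has probability at least $m$.

By Lemma 2(ii) and (11) there is $\epsilon>0$, independent of $L,n,t_0$, such that with probability at least $m/2$ the event $\mathcal R$ occurs together with
$$|\phi(t_n)|\ge5\epsilon,\qquad \sum_{T_i\le t_0}\lambda_i\le\frac1\epsilon,\qquad\sum_{t_0<T_i\le t_n}\lambda_i\le\epsilon,$$
$$|x_1(t_j)|\le\epsilon\quad\text{and}\quad|\phi(t_j)-\phi(t_n)|\le\epsilon\quad\text{for all }j.$$

On this event, (10) shows that each sum $\sum_{T_i\le t_0}\chi(t_j,T_i)\lambda_i$ is within $4\epsilon$ of $-\phi(t_n)$. Their average over $j$ thus has modulus at least $\epsilon$. The Cauchy–Schwarz inequality for the kernel $\chi$ gives
$$n^{-2}\sum_{j,k}\chi(t_k,t_j)\ge\epsilon^4=:4\beta .$$

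Hence at least $\beta n^2-n/2$ pairs $j<k$ have $\chi(t_k,t_j)\ge2\beta$. By Lemma 5, for each $k$ at most $CL/\beta^2$ of the intervals $[t_j,t_{j+1}]$ carry an oscillation of $\chi(t_k,\cdot)$ above $\beta$. For large $n$, at least $\beta n^2/2$ pairs therefore have $\chi(t_k,\cdot)\ge\beta$ throughout $[t_j,t_{j+1}]$.

Average over pairs and pass to a subsequence. We obtain deterministic times $t\ge t_0$ and $t'\ge t+L$ such that
$$\Pr(\mathcal R\cap\mathcal G)\ge\beta m/2,\qquad \mathcal G=\{\chi(t',s)\ge\beta\text{ for all }s\in[t,t+L]\}.$$

*Step 2: one presentation releases the pattern.* Constants in this step may depend on $m$, but not on $L,n,t_0$. Write $\sigma=\sigma_t$ and
$$U(s)=\phi(s)+\sum_{T_i\le t}\chi(s,T_i)\lambda_i\qquad(s\ge t).$$
Let $\mathcal K$ be generated by the system without pattern 1, the times $T_i\le t$, the values $\phi(T_i)$ at these times, $\phi(t)$, and $G\cdot B$. Given $\mathcal K$, the process $U$ is Gaussian. Its variance at $s$ is ${\rm dist}(w^c(s),V)^2/N$, where $V$ is spanned by $B$, $w^c(t)$ and the $w^c(T_i)$. W.h.p. this is at most $C\sigma^2$.

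By (10) and (11), $U(t)/\sigma$ and $U(t')/\sigma$ are bounded in probability on $\mathcal R$. So for a large constant $D$, the event
$$\mathcal B=\mathcal G\cap\big\{|U(t)|\le D\sigma,\ |E[U(t')\mid\mathcal K]|\le D\sigma\big\}\in\mathcal K$$
has probability at least $\beta m/4$.

Let $T$ be the first presentation of pattern 1 after $t$. It is independent of $\mathcal K$ and $G$. Integrating (11) over $t'\in[t,t+1]$ gives
$$\Pr\big(T\le t+1,\ |U(T)-U(t)|>z\sigma\big)\le Cz^{-2}.$$
Together with Lemma 2(iii), this shows that with probability at least $c$ all of the following hold:

- $\mathcal B$ occurs and $T\in[t+\tau/2,t+\tau]$;
- given $(\mathcal K,T)$, the mean of $U(T)$ has modulus at most $C\sigma$;
- given $(\mathcal K,T)$, the variance of $U(T)$ is at least $c\sigma^2$.

In that case the Gaussian variables $U(t')$ and $U(t')-\beta\eta U(T)$ have means $O(\sigma)$. Their difference has standard deviation at least $c\sigma$, so one of them does too, with a smaller $c$. Their maximum is $U(t')+\beta\eta U(T)_-$. Therefore
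$$\Pr\big(\mathcal B,\ T\le t+1,\ U(t')+\beta\eta U(T)_-\ge3\sigma\big)\ge c .$$

On this event, (10) and $\mathcal G$ give
$$x_1(t')\ge3\sigma-[\Lambda_1(\infty)-\Lambda_1(t+L)]-o(1).$$
By (11), $x_1(\infty)\ge\sigma$ then holds except with probability $C\sigma_{t+L}^2/\sigma^2\le Ce^{-cL}$. Again by (11), on $\mathcal B$ we have $x_1(\infty)\le D'\sigma$ except with a probability that vanishes as $D'\to\infty$.

Fix $L$ and $D'$ large. We obtain $P_\infty([\sigma_t,D'\sigma_t])\ge c$ for arbitrarily large $t$. This is impossible, because $\sigma_t\to0$ and $P_\infty$ has finite mass. ∎

## 5 The Dilute Regime

Call a time $t$ *$\ell$-dilute* if
$$P_t\big((-\infty,\ell^2\sigma_t]\big)<e^{-\ell}.$$
By Theorem 1(ii) and (11), for each fixed $\ell$ all sufficiently late times are $\ell$-dilute.

### 5.1 Decoupling of the Patterns

Fix $t$, and put $\sigma=\sigma_t$ and $\lambda(s)=\Lambda(t+s)-\Lambda(t)$. Then
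$$x(t+s)=x(t)+\lambda(s)+K\lambda(s).$$
Let $\lambda^0(s)$ and $r^0(s)$ be the corrections and violations obtained with the same presentations when $K$ is replaced by zero. Each presentation of $\nu$ multiplies $r^0_\nu$ by $(1-\eta)_+$. By independence,
$$|r^0(s)|^2=e^{-\omega s}|r(t)|^2+o(N).$$

**Lemma 6.** *Let $t$ be $\ell$-dilute, with $\ell$ large. Let $v$ denote either $\lambda(s)-\lambda^0(s)$ or $r(t+s)-r^0(s)$. W.h.p. the following hold for all $s\le\ell^2$.*

(i) *$|v|\le\ell^Ce^{-\ell/2}\sigma\sqrt N$.*

(ii) *For $z\ge\ell^2/8$, the fraction of entries of $K\lambda(s)$, or of $\eta Kr(t)$, with modulus above $z\sigma$ is at most $C\ell^3e^{-\ell}z^{-2}$.*

(iii) *For $z\ge e^{-\ell/4}$, the fraction of entries of $Kv$ with modulus above $z\sigma$ is at most $\ell^Ce^{-2\ell}z^{-2}$.*

*Proof.* Put $k=\lfloor pe^{-\ell}\rfloor$. By (6), blocks of $K$ of size at most $5k\ell^2$ have norm at most $\delta=C\ell^{3/2}e^{-\ell/2}$. So if $u$ has at most $5k\ell^2$ non-zero entries, then
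$$\#\{\mu:|(Ku)_\mu|>z\}\le\delta^2|u|^2/z^2\quad\text{whenever the right side is less than }k. \tag{12}$$

Let $S(s)$ be the set of violated patterns at time $t+s$. Up to and including the first time that $|S(s)|>2k$, (8) shows that $\lambda(s)$ has at most $3k\ell^2$ non-zero entries. By (7), $|\lambda(s)|\le C\sigma\sqrt N$. By (12), fewer than $k$ entries of $K\lambda(s)$ then exceed $\ell^2\sigma$ in modulus. At most $k$ patterns have $x_\mu(t)\le\ell^2\sigma$, so $|S(s)|\le2k$. The first such time therefore does not occur by $\ell^2$, and (12) gives (ii).

Put $e=\lambda-\lambda^0$. The map $u\mapsto u+\eta(x_\nu(t)+u)_-$ is 1-Lipschitz. A presentation of $\nu$ thus increases $|e_\nu|$ by at most $\eta|(K\lambda)_\nu|$, and only if $\nu\in S(0)\cup S(s-)$. On that set $K\lambda$ has norm at most $q=C\delta\sigma\sqrt N$. Applying (8) to the increments of $|e|^2$ gives
$$\sup|e|^2\le4\ell^2\big(q\sup|e|+q^2\big)+o(N).$$
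Hence $|e|\le C\ell^2q$. The vector $r(t+s)-r^0(s)$ is supported on $S(0)\cup S(s)$ and has norm at most $|e|+q$. This proves (i), and (12) gives (iii). ∎

### 5.2 The Rate of Convergence

*Proof of Theorem 1(iii) and (iv).* By Lemma 6(i), at an $\ell$-dilute time,
$$\sigma_{t+s}/\sigma_t=e^{-\omega s/2}+O(\ell^Ce^{-\ell/2})\qquad(s\le\ell^2). \tag{13}$$
Since $\ell$ can be taken arbitrarily large at late times, (iii) follows.

For (iv), fix $\epsilon'>0$. There is $\epsilon''>0$ such that w.h.p., along all $N$, at most $\epsilon'p$ patterns have $x_\mu(\infty)\le\epsilon''$. Otherwise a diagonal argument would produce a macroscopic limit with an atom at zero. So for a large fixed $t_0$, w.h.p. every vector within $2d(t_0)$ of $w(t_0)$ violates at most $2\epsilon'p$ constraints. This covers all states reachable after $t_0$.

For real $x$ and $u$,
$$(x+u)_-^2\le x_-^2-2x_-u+u^2\,\mathbf 1\{x<0\text{ or }x+u<0\}.$$
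After $t_0$ the drift of $|r|^2$ is therefore at most
$$-\omega|r|^2-2\eta\,r\cdot Kr+\eta^2\sum_\nu r_\nu^2\sum_{\mu\in S_\nu}K_{\mu\nu}^2,$$
where $|S_\nu|\le4\epsilon'p$. By (6) this is at most $-(\omega-\epsilon)|r|^2$ for small $\epsilon'$. Thus $e^{(\omega-\epsilon)t}|r(t)|^2/N$ is a non-negative supermartingale for $t\ge t_0$. Its maximal inequality, with (7) for $t\le t_0$, gives (iv). ∎

## 6 Exact Solution for $1\le\eta<2$

For $\eta\ge1$ one presentation removes a violation. In the dilute regime, the cross-talk felt by a pattern is then a sum of many small terms that arrive at independent exponential times. This leads to the following process.

### 6.1 The Boundary Process

Let $W$ be a standard Brownian motion on $[0,1]$, modified so that its endpoint has the normal law with mean $\Psi$ and variance $\rho\in[0,1]$. Put $\zeta(s)=W(1-e^{-s})$.

Let $\hat x$ start at $u$ and follow the increments of $\zeta$. At the times of an independent rate-one Poisson process let it jump by $\eta\hat x_-$. Define
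$$\hat X_s=e^{s/2}\hat x(s),\qquad \hat Y_s=e^{s/2}[\zeta(\infty)-\zeta(s)],\qquad \mathcal C_s=\{|\hat X_s|\le\tfrac12,\ |\hat Y_s|\le\tfrac12\}.$$

We write $\mathsf P$ for this law, and $\mathsf P_u$ for the *free* case $\Psi=0$, $\rho=1$. In the free case $\hat Y_s$ is a standard normal variable independent of $\hat X_s$, and $\hat X$ is Markov with generator
$$\mathcal LF(u)=\tfrac12F''(u)+\tfrac12uF'(u)+\mathbf 1\{u<0\}\,[F(b|u|)-F(u)].$$
The jumps are a one-sided version of the resetting by rescaling studied in [15].

**The exponent.** Put $\mathcal I_a(u)=e^{-u^2/2}\mathcal J_a(u)/\Gamma(a)$. Integration by parts gives
$$\mathcal J_a''-u\mathcal J_a'=a\mathcal J_a,\qquad \mathcal J_a'=-\mathcal J_{a+1},\qquad \mathcal I_a''+u\mathcal I_a'=(a-1)\mathcal I_a,\qquad \mathcal I_{a+1}'=-\mathcal I_a .$$
For $v\ge0$ define
$$h(v)=\mathcal I_{1-\theta}(v),\qquad h(-v)=(2-\theta)\mathcal I_{3-\theta}(v)+\frac2{1-b^2}\big[\mathcal I_{3-\theta}(bv)-\mathcal I_{3-\theta}(v)\big].$$

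The identities show that $\mathcal Lh=-\gamma h$ on each half-line and that $h$ is continuous at zero. They also give
$$h'(0+)=(\theta-1)\,\mathcal I_{2-\theta}(0),\qquad h'(0-)=\Big(2-\theta-\frac2\eta\Big)\mathcal I_{2-\theta}(0).$$
These two derivatives agree precisely for $\theta=\frac32-\frac1\eta$. The function $h$ is then $C^2$. It is positive and bounded, has Gaussian decay at $+\infty$, and satisfies $|h'(u)|\le Ce^{-|u|}$. At $-\infty$ it tends to zero if $\eta>1$, and to a positive constant if $\eta=1$. Consequently
$$\mathsf E_uh(\hat X_s)=e^{-\gamma s}h(u).$$

Fix a positive non-increasing $C^2$ function $g$ with $g(u)=u^{-2}$ for $u\ge1$ and $g(u)=5g(0)$ for $u\le-1$. Put $\kappa=4/5$ and $\langle F\rangle=\int Ff\big/\int hf$. Note that $\gamma<\frac12<\kappa$ and $h\le Cg$.

**Lemma 7.** *Uniformly in $u$, in $s\ge0$ and in $|F|\le g$:*

(a) $\mathsf E_ug(\hat X_s)\le C[e^{-\kappa s}+h(u)e^{-\gamma s}]$;

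(b) $h(u)e^{-\gamma s}\le C[\mathsf P_u(\mathcal C_s)+e^{-\kappa s}]$;

(c) $\mathsf E_uF(\hat X_s)=e^{-\gamma s}[h(u)\langle F\rangle+O(e^{-cs})]$.

*Proof.* Outside $[-1,4]$ we have $\mathcal Lg\le-\kappa g$. Hence $\mathcal Lg\le-\kappa g+Ch$ everywhere, and
$$\mathsf E_ug(\hat X_s)\le e^{-\kappa s}g(u)+Ce^{-\gamma s}h(u). \tag{14}$$
This gives (a).

Each set $\{g/h\le D\}$ is bounded if $\eta>1$, and bounded above if $\eta=1$. For starting points in it, the law of $\hat X_1$ dominates a fixed multiple of Lebesgue measure on $[-\frac12,\frac12]$. For bounded $u$, use paths without jumps. For $\eta=1$ and very negative $u$, use one early jump, which lands at zero.

Therefore $h(u)\le\epsilon g(u)+C_\epsilon\mathsf P_u(\mathcal C_1)$ for every $\epsilon>0$. Evaluate this at $\hat X_{s-1}$, take expectations, and use (a) with $\epsilon$ small. This gives (b), which is trivial for $s<1$.

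For (c) we use Harris's theorem in the form of [16]. It says that a Markov kernel satisfying $\tilde PV\le qV+C$ with $q<1$, and having a common minorising measure on each level set of $V$, has a unique invariant law $\pi$. Convergence to $\pi$ is exponential in the supremum norm weighted by $1+V$.

Apply it at unit time to the Markov semigroup $\tilde P_sF=e^{\gamma s}h^{-1}\mathsf E_\cdot[(hF)(\hat X_s)]$, with $V=g/h$. The hypotheses have just been checked, and (14) handles non-integer times. We obtain (c) with the measure $\pi/h$ in place of $f(u)du/\int hf$.

It remains to identify this measure. It integrates $g$ and solves the adjoint eigenvalue equation in the sense of distributions. It therefore has a continuous density $\tilde f$, with
$$\tilde f''-u\tilde f'=(3-\theta)\tilde f\quad(u<0),\qquad \tilde f''-u\tilde f'=(1-\theta)\tilde f-\tfrac2b\tilde f(-u/b)\quad(u>0).$$
The last term is absent if $b=0$. Integrability excludes the homogeneous solutions that grow like $e^{u^2/2}$. So $\tilde f$ is a multiple of $\mathcal J_{3-\theta}(-u)$ for $u<0$, and continuity then determines it for $u>0$. The identities above, with $\mathcal J_{3-\theta}(0)=(1-\theta)\mathcal J_{1-\theta}(0)$, show that the solution is (2). ∎

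The adjoint eigenvalue equation is the self-similar form of (5).

### 6.2 Loss of Memory of the Initial Drift

In the learning process, part of the future cross-talk is already determined by the present state. This is why we need general $\Psi$ and $\rho$. Put $\psi=1+|\Psi|$.

**Lemma 8.** *Let $L$ be large and $L\le s\le3L$.*

(a) *For every $\rho$ and every $z\ge1$, $\ \mathsf P(\hat X_s\le z)\le Cz\psi e^{-cs}$.*

*If $\rho\ge\rho_0>0$, then, with constants depending also on $\rho_0$:*

(b) $\mathsf Eg(\hat X_s)\le L^C\psi e^{-\gamma s}$;

(c) $\mathsf Eg(\hat X_s)\le C\,\mathsf P(\mathcal C_s)+L^C\psi^{8/5}e^{-\kappa s}$;

(d) $\mathsf P(\mathcal C_s)\ge e^{-C\psi}e^{-\gamma s}\,\mathsf P(|\hat Y_0|\le2)$ *if $|u|\le1$;*

(e) $\mathsf EF(\hat X_s)=e^{-\gamma s}[H\langle F\rangle+O(\psi^{3/2}e^{-cL})]$ *for $|F|\le g$.*

*Here $H$ is, for each $L$, a bounded function of $(u,\Psi,\rho)$ that does not depend on $s$ or $F$.*

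*Proof.* (a) The process $\hat Y$ is an Ornstein–Uhlenbeck process with drift $-\hat Y/2$ and standard normal invariant law. The quantity $\hat x(s)+\zeta(\infty)-\zeta(s)$ never decreases, and $\hat x\ge0$ just after each Poisson time. So if $\hat Y\ge1$ at some Poisson time before $s/2$, then $\hat X_s+\hat Y_s\ge e^{s/4}$. By Markov's inequality, this occurs together with $\hat X_s\le z$ with probability at most $Cz\psi e^{-s/4}$.

To bound the probability that there is no such time, we may assume $\psi\le e^{s/8}$. The density of $\hat Y_{s/4}$ is then bounded in $L^2$ of the invariant law. The generator has a spectral gap, so killing at unit rate on $[1,\infty)$ makes the semigroup decay exponentially in $L^2$. This proves (a).

*Comparison with the free law.* Given the path up to a time $s_0$, the rescaled future is again a boundary process. Its parameters satisfy
$$1/\rho'=1+e^{-s_0}(1/\rho-1),\qquad \Psi'=\rho'e^{-s_0/2}\big[\Psi/\rho-(1/\rho-1)\zeta(s_0)\big].$$
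Suppose that $\varepsilon:=e^{-s_0/2}\psi L^2\le1$. On the event $\{|\zeta(s_0)|\le|\Psi|+L,\ |\hat Y_{s_0}|\le L\}$, the future has density $e^{O(\varepsilon)}$ relative to a free continuation. Under either continuation the complement has probability at most $e^{-L^2/4}$.

(b), (c) Take $s_0=2\log(\psi L^2)$, and apply Lemma 7(a) and (b) from time $s_0$. The delay costs the factors $e^{\gamma s_0}\le\psi L^2$ and $e^{\kappa s_0}=(\psi L^2)^{8/5}$. If $s_0>s$ the claims are trivial.

(e) Take $s_0=\epsilon L$ with $\epsilon$ a small constant. If $\psi\le e^{s_0/4}$, put $H=e^{\gamma s_0}\mathsf Eh(\hat X_{s_0})$. Passing to the free continuation costs $O(\varepsilon\,\mathsf Eg(\hat X_s)+e^{-L^2/4})$, with $\varepsilon\le L^2e^{-s_0/4}$. Now use (b) and Lemma 7(c). If $\psi>e^{s_0/4}$, put $H=0$ and use (b).

(d) Lemma 7(b) gives $\mathsf P_u(\mathcal C_s)\ge ce^{-\gamma s}$. By the Markov property and Lemma 7(a), for each integer $j\ge0$,
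$$\mathsf P_u\big(\mathcal C_s,\ |\zeta(j+1)-\zeta(j)|>De^{-j/4}\big)\le C\exp(-D^2e^{j/2}/2)\,e^{-\gamma(s-j-1)} .$$
Sum over $j$ and take $D$ large. This leaves $\mathsf P_u(\mathcal C_s,\ |\hat Y_0|\le5D)\ge ce^{-\gamma s}$. On $\{|\hat Y_0|\le5D\}$ the density $d\mathsf P/d\mathsf P_u$, a ratio of two normal densities, is at least $e^{-C\psi}\mathsf P(|\hat Y_0|\le2)$. ∎

### 6.3 Comparison with the Learning Process

For pattern 1 define
$$X_t=\frac{x_1(t)}{\sigma_t},\qquad Y_t=\frac{\eta(Kr(t))_1}{\sigma_t},\qquad n_t=\liminf_N\Pr(|X_t|\le1,\ |Y_t|\le1).$$
Call $F$ a *test function* if $F(+\infty)=0$ and $F'(u)=O(e^{-|u|})$. The function $h$ is one.

The ridge will be exponentially small, so the comparison must fail on a still smaller set. Lemma 6(iii) provides this: a ridge of mass $e^{-\ell}$ produces failures of mass about $e^{-2\ell}$.

**Proposition 9.** *Let $t\ge1$ be $\ell$-dilute, with $\ell$ large. Put $L=\ell^{2/3}$, let $L\le s\le3L$, and write $m=P_{t+s}((-\infty,4\ell^2\sigma_{t+s}])$. Then*
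$$m\le e^{-\ell-cs}. \tag{15}$$
*If also $\sigma_t^2\le C_0e^{-t}$, then, with constants depending on $C_0$,*
$$m\le\ell^Ce^{-\ell-\gamma s}, \tag{16}$$
$$m\le\ell^C\big(n_{t+s}+e^{-\ell-\kappa s}\big), \tag{17}$$
$$n_{t+s}\ge e^{-\gamma s-C\sqrt\ell}\,n_t-e^{-2\ell+3s}. \tag{18}$$
*In that case there is also $\bar H$, independent of $s$ and $F$, such that for every test function,*
$$\int F(x/\sigma_{t+s})\,dP_{t+s}=e^{-\gamma s}\big[\bar H\langle F\rangle+O_F(e^{-\ell-cL})\big]. \tag{19}$$

*Proof.* *The noise.* For $\nu\ne1$ put $q_\nu=\eta K_{1\nu}r_\nu(t)/\sigma_t$. Since $\eta\ge1$,
$$\zeta_N(s):=(K\lambda^0(s))_1/\sigma_t=\sum_{\nu\ne1}q_\nu\,\mathbf 1\{\nu\text{ is presented in }(t,t+s]\}.$$
Let $\mathcal H$ be generated by the presentations up to time $t$, the inputs presented by then, and $\xi^1$. It determines $w(t)$. Given $\mathcal H$, the unpresented inputs are still independent and uniform, so the summands are independent. Put
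$$\Psi=\sum_\nu E[q_\nu|\mathcal H],\qquad \rho=\min\Big\{1,\sum_\nu{\rm Var}(q_\nu|\mathcal H)\Big\}.$$

We claim that $\sum q_\nu^2\to1$. Deleting pattern 1 changes the other violations by a vector of norm $O(1)$, while $\max_\nu K_{1\nu}^2=O(\log N/N)$. So it changes the sum by $o(1)$. After deletion, the sum is a quadratic form in $a_1$ with an independent matrix of norm $N^{o(1)}$. This form concentrates at its normalised trace, which tends to 1.

Moreover $\max|q_\nu|=o(1)$, and for unpresented patterns $E[q_\nu^4|\mathcal H]=O(N^{-2})$. Thus $\sum E[q_\nu^2|\mathcal H]\to1$, and Lyapunov's condition holds. Write $v=1-e^{-s}$ and $v'=1-e^{-s'}$ for $s\le s'$. The conditional mean of $\zeta_N(s)$ is $\Psi v$, and its conditional covariance with $\zeta_N(s')$ is $v-(1-\rho)vv'+o(1)$. These are the mean and covariance of $\zeta$.

By the central limit theorem we can couple $\zeta_N$ and $\zeta$ to within $o(1)$ at $s$, at $\infty$, and at the presentations of pattern 1 in $(t,t+s]$. Start $\hat x$ at $u=X_t$, and let it jump at those presentations. Note that $\hat Y_0=Y_t+o(1)$.

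*A lower bound on $\rho$.* Let $a_1^\perp$ be the part of $a_1$ orthogonal to $B$ and $w(t)$. By Lemma 2(ii), $|a_1^\perp|\to1$. For an unpresented pattern, reflecting $\xi^\nu$ along $a_1^\perp$ preserves its law, its label and $r_\nu$. Hence
$${\rm Var}(q_\nu|\mathcal H)\ge\eta^2\sigma_t^{-2}E\big[(a_1^\perp\cdot a_\nu)^2r_\nu^2\,\big|\,\mathcal H\big]\ge c/(N\sigma_t^2),$$
where the last step uses Lemma 2(ii) again. There are $(1+o(1))pe^{-t}$ such patterns. So $\sigma_t^2\le C_0e^{-t}$ implies that $\rho$ is bounded below w.h.p.

*The coupling error.* Use Lemma 6(iii) with $z=e^{-s}$, at the final time and at the presentations of pattern 1. Those occur at rate one, so the bound is simply integrated over time. There are at most $\ell^2$ of them, except with probability $e^{-2\ell}$. Each adds at most $2e^{-s}+o(1)$ to the discrepancy between the accumulated corrections of $x_1/\sigma_t$ and $\hat x$. With (13), we find that outside an event of probability $\ell^Ce^{-2\ell+2s}$,
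$$|X_{t+s}-\hat X_s|\le e^{-s/3}(1+|\hat X_s|),\qquad |Y_{t+s}-\hat Y_s|\le e^{-s/3}(1+|\hat Y_s|). \tag{20}$$

*Averaging over the initial data.* Let $\mathcal E=\{X_t\le\ell^2\text{ or }|\Psi|>\ell^2/4\}$, which belongs to $\mathcal H$. Off $\mathcal E$ we have $\hat x(s)\ge X_t+\zeta(s)\ge1$, except with probability $e^{-\ell^3}$. Then $\hat X_s\ge e^{s/2}$, so this case contributes negligibly to $m$ and to (19).

Given $\mathcal H$, the variable $\hat Y_0$ is symmetric about $\Psi$. By Lemma 6(ii), for $z\ge\ell^2/4$,
$$\Pr(|\Psi|>z)\le2\Pr(|Y_t|>z/2)\le C\ell^3e^{-\ell}z^{-2}.$$
Thus, for every fixed cut-off $D$,
$$\limsup_NE\big[\min(D,\psi^{8/5});\,\mathcal E\big]\le\ell^Ce^{-\ell}.$$
The quantities estimated in Lemma 8 are bounded, so the cut-off is harmless.

Average parts (a), (b) and (c) of Lemma 8 over $\mathcal E$, using $\mathbf 1\{u\le z\}\le z^2g(u)$ with $z=5\ell^2$. Together with (20), this gives (15), (16) and (17).

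When (20) holds, a test function satisfies $|F(X_{t+s})-F(\hat X_s)|\le C_Fe^{-s/3}g(\hat X_s)$. So parts (e) and (b) give (19), with $\bar H$ a limit point of $E[H;\mathcal E]$.

Finally, $\Pr(|\hat Y_0|\le2,\ |\Psi|>3\sqrt\ell)\le e^{-2\ell}$. Averaging part (d) over $\{|X_t|\le1,\ |\Psi|\le3\sqrt\ell\}$ gives (18). ∎

### 6.4 Derivation of the Scaling Laws

*Proof of Theorem 2.* We use the following iteration three times. Let $0<a<1$. Suppose that for all large $\ell$ and all $t\ge\ell/a$,
$$t\text{ is }\ell\text{-dilute}\ \Longrightarrow\ t+\ell^{2/3}\text{ is }(\ell+a\ell^{2/3})\text{-dilute}.$$
Then every large $t$ is $(at-o(t))$-dilute. Indeed, the iteration can be started with a fixed $\ell$ at any sufficiently late time, and it preserves $\ell\le at$.

*Step 1: the loss.* By (15), every large $t$ is $ct$-dilute. The errors in (13) over unit time steps are then summable. Hence $e^t\sigma_t^2\to C_1\in(0,\infty)$, and (16)–(19) become available.

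*Step 2: the upper bound on the ridge.* By (16), every large $t$ is $(\gamma t-o(t))$-dilute. In particular $n_t\le e^{-\gamma t+o(t)}$.

*Step 3: the lower bound.* With probability $e^{-t}$, pattern 1 has not been presented by time $t$. In that case $(x_1(t),Y_t)$ is, up to a common sign, asymptotically a centred Gaussian pair with bounded variances, given the other patterns. For such a pair, the probability of a centred rectangle is at least the product of its two marginal probabilities [17]. Hence $n_t\ge ce^{-t}\sigma_t$, and
$$\gamma^*:=-\limsup_{t\to\infty}t^{-1}\log n_t\in[\gamma,\tfrac32].$$

Since $2\kappa>\frac32$, we can choose $a$ and $\gamma_1$ with $a<\min(\gamma^*,\kappa)$ and $\gamma^*<\gamma_1<2a$. By (17) and the iteration, every large $t$ is $at$-dilute. Apply (18) with $\ell=at$. Whenever $t$ is large and $n_t\ge e^{-\gamma_1t}$, it gives
$$n_{t+s}\ge e^{-(\gamma+o(1))s}\,n_t\qquad(L\le s\le3L). \tag{21}$$

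The condition $n_t\ge e^{-\gamma_1t}$ holds at arbitrarily late times, by the definition of $\gamma^*$, and (21) propagates it. From one such time, steps of the allowed lengths reach every sufficiently late time. With Step 2, we conclude that $n_t=e^{-\gamma t+o(t)}$. By (18), inequality (21) now holds at any late $\ell$-dilute time with $\ell=\gamma t+o(t)$.

*Step 4: the scaling function.* Put $\ell^*(t)=\log(1/n_t)-\sqrt t$. We claim that every large $t$ is $\ell^*(t)$-dilute.

Suppose that $t'$ is $\ell$-dilute, with $\ell=\gamma t'+o(t')$. By (17), $t'+s$ is dilute at the level $\min\{\ell^*(t'+s),\ \ell+3s/4\}$. By (21), $\ell^*(t'+s)\le\ell^*(t')+s/2$. Each step therefore reduces the deficit $\ell^*-\ell$ by at least $s/4$ until it vanishes. At time $t/2$ the deficit is $o(t)$. Stepping from $t/2$ to $t$ proves the claim.

Let $\mathcal M_t=\int h(x/\sigma_t)\,dP_t$, so that $\mathcal M_t\ge cn_t$. Use (19) with $\ell=\ell^*(t)$. Here $L\sim(\gamma t)^{2/3}$. By (21), the error term is at most
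$$C_Fe^{-\gamma s}n_te^{\sqrt t-cL}\le C_Fe^{-cL/2}\mathcal M_{t+s}.$$

Take $F=h$, for which $\langle h\rangle=1$. We find that $\log(e^{\gamma t'}\mathcal M_{t'})$ varies by $O(e^{-cL/2})$ over $t'\in[t+L,t+3L]$. These errors are summable, so $e^{\gamma t}\mathcal M_t$ has a finite positive limit. For a general test function we then get
$$\mathcal M_t^{-1}\int F(x/\sigma_t)\,dP_t\to\langle F\rangle .$$
Approximating the indicator of $(-\infty,u]$ from above and below by test functions proves (3).

*Step 5: the final distribution.* Fix a small $\epsilon'>0$. Apply Lemma 6 at a large time $t$, with $\ell=(\gamma-\epsilon')t$ and $s=t$. By (11), $|x_1(\infty)-x_1(2t)|\le\sigma_t$ except with probability $Ce^{-t}$.

We have $x_1(2t)\ge x_1(t)+(K\lambda(t))_1$. So Lemma 6(ii) and diluteness give
$$P_\infty([0,\sigma_t])\le Ce^{-(\gamma-\epsilon')t}.$$

Conversely, by (3), $|x_1(t)|\le\sigma_t$ has probability at least $ce^{-\gamma t}$. On this event $\lambda_1^0\le2\sigma_t$. By Lemma 6(i) and (ii),
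$$|\lambda_1(t)-\lambda^0_1(t)|+|(K\lambda(t))_1|\le e^{\epsilon't}\sigma_t$$
except with probability $\ell^Ce^{-\ell-2\epsilon't}=o(e^{-\gamma t})$. Therefore
$$P_\infty([0,2e^{\epsilon't}\sigma_t])\ge ce^{-\gamma t}.$$
Since $\sigma_t^2\sim C_1e^{-t}$ and $\epsilon'$ is arbitrary, (4) follows with $\theta=2\gamma$. ∎

## 7 Discussion

At finite times, learning with a restricted training set involves coloured noise and a retarded self-interaction, both depending on $\alpha$. For on-line AdaTron learning with spherical inputs, these complications disappear from the late-time exponents. The sampling noise releases the marginal examples, and those that remain are too few to interact strongly. The asymptotic rate of the loss is then set by how often a single violated example is visited.

For $1\le\eta<2$, the recycling term and the diffusion term in (5) determine the exact late-time profile at the decision boundary. All versions of the theory in [2] contain these two terms unchanged. This suggests a reason for the success of their simplest approximation. We have not analysed the solutions of their equations, and we do not claim that dynamical replica theory is exact at finite times.

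Our results have four limitations.

- We have not proved that the macroscopic limit is unique. The exponents and the scaling function are the same for every limit.
- The amplitudes $C_1,C_2$ and the time needed to reach the scaling regime are not computed, and may depend strongly on $\alpha$. For small $\eta$ the evaporation may be slow, so a heavy ridge at moderate times, as seen in [2], is compatible with Theorem 1.
- For $\eta<1$ we obtain the rate of the loss and the absence of a $\delta$-peak, but no exponent for the ridge. Violations then decay over many presentations, and the boundary process of Section 6 no longer applies.
- Binary inputs, batch learning and $\eta\ge2$ are not covered.

The formula for $\theta$ reaches 1 at $\eta=2$. It suggests that the singularity at the boundary turns into a depletion beyond this point, whenever learning still converges.
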